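# A Short Convergence Proof for Online Low-Rank Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Online low-rank subspace clustering (OLRSC) learns a basis dictionary from a stream of samples. The main theorem of Shen, Li and Xu states that the dictionaries converge to a stationary point of the expected loss, provided the samples are bounded and i.i.d. and two eigenvalue assumptions hold. In this paper, we give a short proof based on one exact recursion for the dictionary. We show that the gradient of the expected loss tends to zero almost surely, using neither eigenvalue assumption. One of these assumptions makes the dictionaries bounded, which gives convergence to the stationary set. A brief deterministic argument then settles convergence to a single point, by showing that no run of the algorithm satisfies this assumption. The original statement is therefore true but vacuous. Our gradient theorem applies to every bounded data distribution.

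## 1 Introduction

Low-rank representation clusters $n$ samples by means of an $n\times n$ coefficient matrix, which is too large to store when $n$ is big. The OLRSC algorithm of Shen, Li and Xu [1] instead maintains a $p\times d$ dictionary $D_t$, which it updates after each sample. Their Theorem 4.1 asserts that $D_t$ converges to a stationary point of the expected loss $f$.

Their proof passes through eleven numbered statements. It uses a long induction to bound the iterates, a sensitivity theorem, an active-set analysis, Donsker's theorem and quasi-martingale convergence. Our aim is to replace it by a few direct computations. The only probability we need is the strong law of large numbers and the Robbins–Siegmund form of supermartingale convergence.

**Technical Challenges.** The dictionary is coupled to an accumulation matrix $M_t$, and neither is confined to a compact set. In addition, the usual $O(1/t)$ estimate for $D_t-D_{t-1}$ requires uniformly strongly convex surrogates. We avoid both difficulties. Our estimates on $f$ hold on the whole space, and the squared steps are controlled by a telescoping sum.

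Our contributions are as follows: 1) We prove that $\nabla f(D_t)\to0$ almost surely, assuming only bounded i.i.d. samples. 2) We deduce the theorem of [1] in the sense of convergence to the stationary set. 3) We prove it in the literal sense of convergence to one point, by showing that its strong convexity assumption fails on every run. An example shows that the literal conclusion is false once this assumption is dropped.

### 1.1 Related Work

The closest work is [1] and its extended version [2]. The latter removes the full-rank assumption on the data, but keeps a nondegeneracy assumption on the coefficients and again builds on uniform boundedness of the iterates. Both follow the framework of Mairal et al. [3], which Feng et al. [4] applied to robust PCA.

Mairal [5] and Razaviyayn et al. [6] analyzed general stochastic majorization-minimization with strongly convex surrogates on compact sets. Lyu [7] relaxed strong convexity by adding a proximal term or a trust region. From [5] we take the device of testing a nearly tight surrogate in the direction of a gradient. The use of equicontinuity with the strong law appears in [6].

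Our other ingredients come from stochastic approximation. The recursion (3.3) is a form of the recursive least squares update [8]. Cappé and Moulines [9] related online EM to preconditioned stochastic gradient descent. Bercu et al. [10] applied the Robbins–Siegmund theorem to a preconditioner with rank-one updates. Telescoping bounds for monotone adaptive step sizes appear in [11, 12]. What we add is the treatment of $M_t$, the growth inequality in Proposition 4.3, and a combination of these ideas that needs neither compactness nor uniform strong convexity.

## 2 Notations and Problem Setup

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. For $H\succeq0$, let $\langle X,Y\rangle_H=\langle X,YH\rangle$ and $\|X\|_H^2=\langle X,X\rangle_H$.

The parameters $\lambda_1,\lambda_2,\lambda_3>0$ are fixed, and all samples lie in the ball $\{z\in\mathbb R^p:\|z\|\le\alpha\}$. The initial dictionary $D_0\in\mathbb R^{p\times d}$ is arbitrary. If it is drawn at random, independently of the samples, we condition on it. The letter $C$ denotes a positive constant that may change from line to line and depends only on $p,d,\alpha,\lambda_1,\lambda_2,\lambda_3$ and $D_0$.

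The loss of a dictionary $D$ on a sample $z$ is $\ell(z,D)=\min_{v,e}\tilde\ell(z,D,v,e)$, where

$$
\tilde\ell(z,D,v,e)=\frac{\lambda_1}{2}\|z-Dv-e\|^2+\frac12\|v\|^2+\lambda_2\|e\|_1 .
$$

### 2.1 Optimal $v$ and $e$

The function $\tilde\ell$ is strongly convex in $(v,e)$. Let $(v,e)$ be its unique minimizer and put $y=\lambda_1(z-Dv-e)$. The optimality conditions are

$$
v=D^\top y,\qquad \|y\|_\infty\le\lambda_2,\qquad y^\top e=\lambda_2\|e\|_1. \tag{2.1}
$$

Comparison with the point $(0,0)$ gives $0\le\ell(z,D)\le\lambda_1\alpha^2/2$. Each term of $\tilde\ell$ is nonnegative, so

$$
\ell(z,D),\ \|v\|,\ \|e\|,\ \|y\|\le C\qquad\text{for every }D. \tag{2.2}
$$

Being unique and bounded, the minimizer depends continuously on $(z,D)$. Replacing $e$ by $e+z'-z$ shows that

$$
|\ell(z',D)-\ell(z,D)|\le\lambda_2\|z'-z\|_1. \tag{2.3}
$$

### 2.2 Expected Loss Function

The expected loss is $f(D)=\mathbb E_z[\ell(z,D)]$.

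**Lemma 2.1.** *The function $f$ has the bounded gradient $\nabla f(D)=-\mathbb E_z[yv^\top]$, which is continuous in $D$. For all $D$ and $W$,*

$$
|f(D+W)-f(D)-\langle\nabla f(D),W\rangle|\le C\|W\|^2. \tag{2.4}
$$

**Proof.** Let $v,e,y$ correspond to $(z,D)$. For arbitrary $D',v',e'$, put $r=z-D'v'-e'$ and add the inequalities

$$
\frac{\lambda_1}2\|r\|^2\ge y^\top r-\frac{\|y\|^2}{2\lambda_1},\qquad
\frac12\|v'\|^2\ge y^\top D'v'-\frac12\|D'^\top y\|^2,\qquad
\lambda_2\|e'\|_1\ge y^\top e'.
$$

This gives $\ell(z,D')\ge y^\top z-\frac1{2\lambda_1}\|y\|^2-\frac12\|D'^\top y\|^2$, with equality at $D'=D$ by (2.1). Take $D'=D+W$, and use also $\ell(z,D+W)\le\tilde\ell(z,D+W,v,e)$. We obtain

$$
-\frac12\|W^\top y\|^2\le\ell(z,D+W)-\ell(z,D)+y^\top Wv\le\frac{\lambda_1}2\|Wv\|^2 .
$$

Taking expectations and using (2.2) gives (2.4) and the formula for $\nabla f$. Continuity follows by bounded convergence. ∎

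## 3 Algorithm

**Algorithm 1** (OLRSC [1]). Start from $D_0$ and zero matrices $A_0,B_0,M_0$. For $t=1,2,\dots$:

1. Read $z_t$, and let $(v_t,e_t)$ minimize $\tilde\ell(z_t,D_{t-1},v,e)$.
2. Let $u_t$ minimize $\frac12\|u\|^2+\frac{\lambda_3}2\|D_{t-1}-M_{t-1}-z_tu^\top\|^2$.
3. Set $A_t=A_{t-1}+v_tv_t^\top$, $B_t=B_{t-1}+(z_t-e_t)v_t^\top$ and $M_t=M_{t-1}+z_tu_t^\top$.
4. Let $D_t$ minimize the surrogate

$$
g_t(D)=\frac1t\Big(\sum_{i=1}^t\tilde\ell(z_i,D,v_i,e_i)+\frac12\sum_{i=1}^t\|u_i\|^2+\frac{\lambda_3}2\|D-M_t\|^2\Big).
$$

### 3.1 The Recursion for $D_t$

Define $y_t=\lambda_1(z_t-D_{t-1}v_t-e_t)$ and

$$
Q_t=\lambda_1A_t+\lambda_3I,\qquad H_t=Q_t^{-1},\qquad P_t=\frac{z_tz_t^\top}{\|z_t\|^2+1/\lambda_3}.
$$

For $t\ge1$ we have $Q_t\preceq CtI$, $H_t\preceq H_{t-1}\preceq I/\lambda_3$ and $0\preceq P_t\preceq I$. Solving the quadratic problems in Steps 2 and 4 gives

$$
M_t-M_{t-1}=P_t(D_{t-1}-M_{t-1}), \tag{3.1}
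$$

$$
D_tQ_t=\lambda_1B_t+\lambda_3M_t. \tag{3.2}
$$

Subtract (3.2) at time $t-1$ from (3.2) at time $t$, and use $Q_t=Q_{t-1}+\lambda_1v_tv_t^\top$. For $t\ge2$ this yields

$$
D_t-D_{t-1}=\big(y_tv_t^\top+\lambda_3(M_t-M_{t-1})\big)H_t. \tag{3.3}
$$

By Lemma 2.1, this is a stochastic gradient step for $f$ with preconditioner $H_t$, perturbed by the increment of $M_t$.

### 3.2 The Value of the Surrogate

We have $g_t(D_t)\le g_t(D_{t-1})$, and $u_t$ does at least as well as $u=0$ in Step 2. Hence

$$
t\,g_t(D_t)\le(t-1)g_{t-1}(D_{t-1})+\ell(z_t,D_{t-1}),
$$

where for $t=1$ the first term on the right is replaced by $\frac{\lambda_3}2\|D_0\|^2$. Summing gives

$$
g_t(D_t)\le\frac1t\sum_{i=1}^t\ell(z_i,D_{i-1})+\frac Ct. \tag{3.4}
$$

## 4 Main Results and Proof Sketch

### 4.1 Assumptions

Each condition below is implied by the assumption of the same number in [1].

1. The samples are i.i.d. and satisfy $\|z_t\|\le\alpha$.
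2. $\liminf_t\lambda_{\min}\big(\frac1t\sum_{i\le t}z_iz_i^\top\big)>0$.
3. $\liminf_t\lambda_{\min}(A_t/t)>0$.

We never use Assumption 2. Assumption 3 is stated asymptotically, so that the singularity of $A_t$ for $t<d$ plays no role.

### 4.2 Main Theorem

The main theorem of [1] can be read in two ways, and we prove both.

**Theorem 4.1 (Convergence of $D_t$).** *Under Assumption 1, the following hold for almost every run that satisfies Assumption 3.*

*(a) The sequence $D_t$ is bounded, and its distance to the set of stationary points of $f$ tends to zero.*

*(b) The sequence $D_t$ converges to a stationary point of $f$.*

Part (a) is the customary meaning of such a theorem [3, 5, 6], and is what the subsequence argument in [1] addresses. We derive it from a result with no eigenvalue assumption.

**Theorem 4.2 (Convergence of the gradient).** *Under Assumption 1 alone, almost surely $f(D_t)$ and $g_t(D_t)$ converge to a common limit, and $\nabla f(D_t)\to0$.*

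**Remark 4.1.** We prove Theorem 4.1(b) by showing that no run satisfies Assumption 3. The content of the analysis therefore lies in Theorem 4.2, whose proof does not use this fact. The underlying reason is the identity $\langle\nabla f(D),D\rangle=-\mathbb E_z\|v\|^2$, which follows from (2.1). The coefficients vanish at every stationary point, whereas Assumption 3 requires them to stay large on average. It is suggested in [1] that the assumption be enforced by adding a quadratic term to the surrogate. That changes the algorithm, and Theorem 4.2 needs no such change.

### 4.3 Proof Outline

Complete proofs are in Appendix B. The first proposition is deterministic. It says that large coefficients keep the dictionary bounded, and also force it to grow.

**Proposition 4.3.** *For every sequence of samples with $\|z_t\|\le\alpha$:*

1. *$\lambda_{\min}(A_t)\|D_t\|^2\le Ct$ for $t\ge1$.*
2. *The quantity $\Phi_t=\|D_t\|^2-\lambda_3\|M_t\|_{H_t}^2$ satisfies $\Phi_t-\Phi_{t-1}\ge2v_t^\top H_tv_t$ for $t\ge2$.*

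This proposition alone gives Theorem 4.1(b). A reader who wants only the literal statement of [1] needs just Sections 2.1, 3, B.1 and B.5.

For Theorem 4.2, we first control the perturbation in (3.3). Let $\bar P=\mathbb E P_t$, let $\Pi$ be the orthogonal projector onto the range of $\bar P$, and put

$$
R_t=\Pi(D_t-M_t).
$$

Every vector in the kernel of $\bar P$ is almost surely orthogonal to $z_t$. Hence $P_t=\Pi P_t=P_t\Pi$ almost surely, and (3.1) becomes

$$
M_t-M_{t-1}=P_tR_{t-1}. \tag{4.1}
$$

The matrix $R_t$ contracts in conditional mean square up to a summable error, which gives the next result.

**Proposition 4.4.** *Under Assumption 1, $\sum_t\|R_t\|^2<\infty$ almost surely.*

The usual descent inequality for stochastic gradients then applies.

**Proposition 4.5.** *Under Assumption 1, $f(D_t)$ converges almost surely.*

Once $f(D_t)$ converges, so do its averages, and (3.4) shows that the surrogate is asymptotically tight at its minimizer $D_t$. A gradient bounded away from zero would then make $f$ rise above the surrogate near $D_t$. This is impossible, which proves Theorem 4.2.

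**Remark 4.2.** Theorem 4.2 cannot be strengthened to convergence of $D_t$. Take $p=d=1$, $z_t\equiv1$, $\lambda_1=\lambda_2=\lambda_3=1$ and $D_0=1$, so that Assumptions 1 and 2 hold. By (2.1), $e=0$, $v=D/(1+D^2)$ and $f(D)=1/(2+2D^2)$. One step gives $M_1=1/2$ and $D_1=H_1=4/5$. Proposition 4.3 now yields $D_t^2\ge\Phi_t\ge\Phi_1=11/25$. Since $f'(D_t)\to0$, it follows that $|D_t|\to\infty$.

## 5 Conclusion

In this paper, we derived the convergence theorem for OLRSC from the recursion (3.3) and the inequality (3.4). For bounded i.i.d. data, the expected loss converges along the iterates and its gradient tends to zero, with no eigenvalue assumption. The same recursion shows that the strong convexity assumption of [1] is never met, and that the dictionary itself can diverge.

## A Proof Preliminaries

Let $\mathcal F_t=\sigma(z_1,\dots,z_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We use two classical results.

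**Lemma A.1 (Robbins–Siegmund [13]).** *Let $V_t,a_t,b_t$ be finite, nonnegative and $\mathcal F_t$-measurable. Suppose that $\mathbb E_tV_{t+1}\le V_t-a_t+b_t$ and $\sum_tb_t<\infty$ almost surely. Then almost surely $V_t$ has a finite limit and $\sum_ta_t<\infty$.*

**Lemma A.2 (Strong law [14]).** *If $\xi_t$ are uniformly bounded martingale differences, then $\frac1t\sum_{i\le t}\xi_i\to0$ almost surely.*

## B Proof Details

### B.1 Proof of Boundedness and Growth

**Proof of Proposition 4.3.** By (3.4) and (2.2), $g_t(D_t)\le C$. In particular, $\sum_{i\le t}\|z_i-e_i-D_tv_i\|^2\le Ct$. Since $\|z_i-e_i\|\le C$, we get

$$
\lambda_{\min}(A_t)\|D_t\|^2\le\sum_{i\le t}\|D_tv_i\|^2\le Ct .
$$

For the second claim, put $N=M_t-M_{t-1}$. By (3.3) and $D_{t-1}^\top y_t=v_t$,

$$
\|D_t\|^2-\|D_{t-1}\|^2\ge2\langle D_{t-1},D_t-D_{t-1}\rangle=2v_t^\top H_tv_t+2\lambda_3\langle D_{t-1},N\rangle_{H_t}.
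$$

With $Y=D_{t-1}-M_{t-1}$, equation (3.1) gives $N=P_tY$ and $D_{t-1}-M_t=(I-P_t)Y$. Since $(I-P_t)P_t\succeq0$, we have $\langle D_{t-1}-M_t,N\rangle_{H_t}\ge0$. Therefore

$$
2\langle D_{t-1},N\rangle_{H_t}\ge2\langle M_t,N\rangle_{H_t}\ge\|M_t\|_{H_t}^2-\|M_{t-1}\|_{H_t}^2\ge\|M_t\|_{H_t}^2-\|M_{t-1}\|_{H_{t-1}}^2 .
$$

The last two displays together give the claim. ∎

### B.2 Proof of Square Summability

Put $\delta_t=\operatorname{Tr}(H_{t-1}-H_t)\ge0$. These terms telescope, so $\sum_t\delta_t\le d/\lambda_3$. The sum $\sum_t\mathbb E_{t-1}\delta_t$ thus has finite expectation, and

$$
\sum_t\mathbb E_{t-1}\delta_t<\infty\quad\text{almost surely}. \tag{B.1}
$$

The Sherman–Morrison formula gives

$$
H_{t-1}-H_t=\frac{\lambda_1H_tv_tv_t^\top H_t}{1-\lambda_1v_t^\top H_tv_t},
$$

where the denominator equals $\det Q_{t-1}/\det Q_t\in(0,1]$. Taking traces, we find $\lambda_1\|H_tv_t\|^2\le\delta_t$. By (2.2),

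$$
\|y_tv_t^\top H_t\|^2\le C\delta_t. \tag{B.2}
$$

**Proof of Proposition 4.4.** Let $S_t=I-\lambda_3H_t=\lambda_1H_tA_t$, so that $0\preceq S_{t-1}\preceq S_t\preceq I$. By (3.3) and (4.1), for $t\ge2$,

$$
R_t=\big(R_{t-1}-P_tR_{t-1}S_t\big)+\Pi y_tv_t^\top H_t. \tag{B.3}
$$

Let $s_t$ be the least positive eigenvalue of $S_t$, with $s_t=1$ if $S_t=0$. On each run the rank of $S_t$ is eventually constant, and from then on $s_t$ is nondecreasing. Thus $\inf_ts_t>0$ on each run.

If $S_tx=0$, then $A_tx=0$. Hence $v_i^\top x=0$ for all $i\le t$, so $B_tx=0$, and (3.2) gives $R_tx=0$. It follows that $\|R_t\|_{S_t}^2\ge s_t\|R_t\|^2$ for $t\ge1$.

Choose $\rho\in(0,1]$ with $\bar P\succeq\rho\Pi$, and write $R=R_{t-1}$ and $\gamma=\rho s_{t-1}$. The linear map $X\mapsto P_tXS_t$ is self-adjoint with spectrum in $[0,1]$, so

$$
\|R-P_tRS_t\|^2\le\|R\|^2-\langle R,P_tR\rangle_{S_t}\le\|R\|^2-\langle R,P_tR\rangle_{S_{t-1}} .
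$$

Since $\Pi R=R$,

$$
\mathbb E_{t-1}\langle R,P_tR\rangle_{S_{t-1}}=\langle R,\bar PR\rangle_{S_{t-1}}\ge\rho\|R\|_{S_{t-1}}^2\ge\gamma\|R\|^2 .
$$

Apply $\|X+Y\|^2\le(1+\gamma)\|X\|^2+(1+1/\gamma)\|Y\|^2$ to (B.3), and use (B.2). This gives

$$
\mathbb E_{t-1}\|R_t\|^2\le(1-\rho^2s_{t-1}^2)\|R_{t-1}\|^2+\frac{C}{\rho s_{t-1}}\,\mathbb E_{t-1}\delta_t .
$$

The last term is almost surely summable, by (B.1) and $\inf_ts_t>0$. Lemma A.1 yields $\sum_ts_t^2\|R_t\|^2<\infty$, and hence $\sum_t\|R_t\|^2<\infty$. ∎

### B.3 Proof of Convergence of $f(D_t)$

**Proof of Proposition 4.5.** Fix $t\ge2$ and write

$$
R=R_{t-1},\qquad G=\nabla f(D_{t-1}),\qquad X=y_tv_t^\top+\lambda_3P_tR.
$$

Then $D_t-D_{t-1}=XH_t$. From (B.2), $\|X\|\le C(1+\|R\|)$ and $\delta_t\le d/\lambda_3$, we obtain

$$
\|XH_t\|^2\le C(\delta_t+\|R\|^2),\qquad \|X(H_{t-1}-H_t)\|\le\|X\|\delta_t\le C(\delta_t+\|R\|^2).
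$$

Since $\|G\|\le C$, inequality (2.4) gives

$$
f(D_t)\le f(D_{t-1})+\langle G,X\rangle_{H_{t-1}}+C(\delta_t+\|R\|^2).
$$

The matrices $G$ and $H_{t-1}$ are $\mathcal F_{t-1}$-measurable, and $\mathbb E_{t-1}X=\lambda_3\bar PR-G$. Completing the square,

$$
\mathbb E_{t-1}\langle G,X\rangle_{H_{t-1}}=\langle G,\lambda_3\bar PR-G\rangle_{H_{t-1}}\le\tfrac14\|\lambda_3\bar PR\|_{H_{t-1}}^2\le C\|R\|^2 .
$$

Consequently,

$$
\mathbb E_{t-1}f(D_t)\le f(D_{t-1})+C\big(\mathbb E_{t-1}\delta_t+\|R_{t-1}\|^2\big).
$$

The error is almost surely summable by (B.1) and Proposition 4.4. As $f\ge0$, Lemma A.1 applies. ∎

### B.4 Proof of Vanishing Gradient

**Proof of Theorem 4.2.** By (2.2) and (2.3), the functions $\ell(\cdot,D)$, $D\in\mathbb R^{p\times d}$, are uniformly bounded and equicontinuous on the ball $\|z\|\le\alpha$. By the Arzelà–Ascoli theorem, for each integer $k\ge1$, finitely many of them approximate all the others uniformly to within $1/k$. Applying the strong law to these and letting $k\to\infty$, we find that almost surely

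$$
\varepsilon_t:=\sup_D\Big|\frac1t\sum_{i=1}^t\ell(z_i,D)-f(D)\Big|\to0 .
$$

Next, $\ell(z_i,D_{i-1})-f(D_{i-1})$ are bounded martingale differences. By (3.4), Lemma A.2 and Proposition 4.5, almost surely

$$
g_t(D_t)\le\frac1t\sum_{i=1}^tf(D_{i-1})+o(1)=f(D_t)+o(1).
$$

The quadratic function $g_t$ majorizes $\frac1t\sum_{i\le t}\ell(z_i,\cdot)$ and is minimized at $D_t$. Hence, for every $W$,

$$
f(D_t+W)-\varepsilon_t\le g_t(D_t+W)=g_t(D_t)+\frac1{2t}\|W\|_{Q_t}^2\le f(D_t)+C\|W\|^2+o(1), \tag{B.4}
$$

where the $o(1)$ term does not depend on $W$. Taking $W=0$ shows that $g_t(D_t)-f(D_t)\to0$.

Combining (B.4) with (2.4) gives a constant $K>0$ such that

$$
\langle\nabla f(D_t),W\rangle\le K\|W\|^2+o(1)
$$

uniformly in $W$. The choice $W=\nabla f(D_t)/(2K)$ yields $\|\nabla f(D_t)\|^2\to0$. ∎

### B.5 Proof of Stationary Point

**Proof of Theorem 4.1.** On a run that satisfies Assumption 3, the sequence $D_t$ is bounded by Proposition 4.3(1).

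(a) By Theorem 4.2 and the continuity of $\nabla f$, almost surely every limit point of $D_t$ is stationary. Since $D_t$ is bounded, its distance to the stationary set tends to zero.

(b) Sum the inequality in Proposition 4.3(2) and use $Q_t\preceq CtI$:

$$
\|D_n\|^2\ge\Phi_n\ge\Phi_1+\frac1C\sum_{t=2}^n\frac{\|v_t\|^2}{t}.
$$

Since $D_n$ is bounded, the series converges. Kronecker's lemma then gives

$$
\frac1n\operatorname{Tr}A_n=\frac1n\sum_{t\le n}\|v_t\|^2\to0,
$$

contrary to Assumption 3. No run satisfies that assumption, so (b) holds. ∎

## References

[1] J. Shen, P. Li and H. Xu. Early version of arXiv:1503.08356, to which all quoted theorem and assumption numbers refer. Conference version: Online low-rank subspace clustering by basis dictionary pursuit. *ICML*, PMLR 48:622–631, 2016.

[2] J. Shen, P. Li and H. Xu. Efficient online minimization for low-rank subspace clustering. arXiv:1503.08356, extended version.

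[3] J. Mairal, F. Bach, J. Ponce and G. Sapiro. Online learning for matrix factorization and sparse coding. *Journal of Machine Learning Research*, 11:19–60, 2010.

[4] J. Feng, H. Xu and S. Yan. Online robust PCA via stochastic optimization. *NIPS*, pages 404–412, 2013.

[5] J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. *NIPS*, 2013. arXiv:1306.4650.

[6] M. Razaviyayn, M. Sanjabi and Z.-Q. Luo. A stochastic successive minimization method for nonsmooth nonconvex optimization with applications to transceiver design in wireless communication networks. arXiv:1307.4457, 2013.

[7] H. Lyu. Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates. arXiv:2201.01652, 2022.

[8] L. Ljung and T. Söderström. *Theory and Practice of Recursive Identification*. MIT Press, 1983.

[9] O. Cappé and E. Moulines. On-line expectation–maximization algorithm for latent data models. *Journal of the Royal Statistical Society B*, 71(3):593–613, 2009.

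[10] B. Bercu, A. Godichon-Baggioni and B. Portier. An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. arXiv:1904.07908, 2019.

[11] X. Li and F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019. arXiv:1805.08114.

[12] X. Chen, S. Liu, R. Sun and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*, 2019.

[13] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[14] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
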